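# EXACT COUNTING WITH FIXED-DEGREE POLYNOMIAL GNNS: LOGARITHMIC TRAINING GRAPHS AND EXPONENTIAL DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph Neural Networks (GNNs) with polynomial activations can count cycles and connected components through the moments of a random input. We determine how large their training graphs must be for exact generalization, and how deep they must be to count components exactly. We consider featureless graphs, adjacency or Laplacian filters, and networks of arbitrary width with nonlinear degree $m$ and $K$ message-passing steps. We prove that such a network is determined on all graphs by its exact values on connected graphs with $O(m\log(mK))$ edges. The classical linear independence argument needs graphs of size linear in $K$. For $m\ge3$ and $K\ge m^2$, our bound is optimal up to a factor $O(\log(m\log K))$. We deduce that counting the components of all $N$-node graphs exactly requires $mK\ge2^{\Omega(N/m)}$. Under the moment rule of Kanatsoulis & Ribeiro (2024), the optimal depth with Laplacian filters on graphs of treewidth at most 24 is $2^{\Theta(N)}$ for every fixed $m\ge3$.

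## 1 INTRODUCTION

Substructure counting is a standard measure of what a GNN can represent. Kanatsoulis & Ribeiro (2024) showed that ordinary message passing can count when it is driven by a random signal, followed by power activations, and averaged. Their results come in two strengths. One fixed network counts short cycles on every graph, which they interpret as a form of generalization. Connected components are counted only on a prescribed finite family, by a filter that vanishes at every nonzero Laplacian eigenvalue of the family.

Each result leaves a quantitative gap. The existence of a network that is correct everywhere does not say which training graphs single it out. The interpolating filter is extremely long, and one might hope to shorten it with more channels, more layers, or higher moments. Both gaps come down to one question.

**Problem Definition 1.1** *How large must a family of graphs be allowed to grow before the values of a polynomial GNN on that family determine the network on all graphs?*

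A network with $K$ message-passing steps sees walks of length $K$, so one expects to need graphs with about $K$ nodes. We show that, at fixed degree, $O(\log K)$ nodes suffice. This rigidity also yields a lower bound. A component counter is constant on connected graphs, so unless it is exponentially deep it must be constant on disconnected graphs too.

Our contributions concern exact computation by the polynomial networks of Section 2, with degree $m$ and depth $K$:

(C1) Homomorphism counts of patterns with a bounded number of long paths, and $M$ edges in total, are linearly independent on simple graphs with $O(\log M)$ nodes.

(C2) Connected training graphs with $O(m\log(mK))$ edges determine a network on all graphs.

(C3) For $m\ge3$ and $K\ge m^2$, this size is optimal up to a factor $O(\log(m\log K))$. Under the moment rule of Kanatsoulis & Ribeiro (2024), it is optimal up to a constant among training graphs of treewidth at most 24.

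(C4) Counting components on $N$-node graphs requires depth $2^{\Omega(N)}$ at every fixed degree. Under the same moment rule, the interpolating filter is optimal on graphs of treewidth at most 24, up to the constant in the exponent.

**Related work:** Three lines of research are closest to ours. The linear independence of homomorphism counts (Erdős et al., 1979; Lovász, 2012) and the stabilization of invariant polynomials (Díaz et al., 2025) give test graphs of size $O(mK)$. These are the best bounds we know of for Problem 1.1, and we improve their dependence on $K$ exponentially. Depth lower bounds from communication complexity (Loukas, 2020) cover more general networks, but they are polynomial in $N$ and weaken as the width grows. Finally, Kanatsoulis et al. (2025) and Peltonen et al. (2026) develop counting with random inputs further. Appendix A gives more detail and credits the tools we borrow.

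## 2 POLYNOMIAL MESSAGE-PASSING GNNS

Let $\mathcal G$ be a simple graph with $N$ nodes, adjacency matrix $A$ and degree matrix $D$. Fix $\theta\in\mathbb R$ and use the graph operator

$$S=A+\theta D .$$

The choice $\theta=0$ gives the adjacency matrix, and $\theta=-1$ gives the negative of the Laplacian $L=D-A$.

The network receives a random input $X\in\mathbb R^{N\times d}$. It builds signals in $\mathbb R^N$ by the following operations, where $\boldsymbol y,\boldsymbol y'$ have degrees $m,m'$ and depths $K,K'$.

| Operation | Signal | Degree | Depth |
|---|---|---|---|
| Input | $\mathbf 1$ or a column of $X$ | $1$ | $0$ |
| Linear combination | $\alpha\boldsymbol y+\alpha'\boldsymbol y'$ | $\max(m,m')$ | $\max(K,K')$ |
| Pointwise product | $\boldsymbol y\odot\boldsymbol y'$ | $m+m'$ | $\max(K,K')$ |
| Message passing | $S\boldsymbol y$ | $m$ | $K+1$ |
| Sum pooling | $(\mathbf 1^T\boldsymbol y)\mathbf 1$ | $m+1$ | $K$ |
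| Expectation | $\mathbb E[\boldsymbol y]$ | $m$ | $K$ |

An **$(m,K)$-network** is an expression of degree at most $m$ and depth at most $K$ in which every occurrence of $X$ lies inside an expectation. Its weights are arbitrary reals that do not depend on the graph, and its width is unrestricted. A graph-level output is represented as a multiple of $\mathbf 1$. Throughout, $K\ge2$ and logarithms have base 2.

We fix either of two input models.

* **I.i.d. input.** The rows of $X$ are independent draws from a fixed nonconstant distribution with finite moments.
* **Diagonal rule.** There is one column $\boldsymbol x$, with $\mathbb E[x_v]=0$. For $k\ge2$, the moment $\mathbb E[x_{v_1}\cdots x_{v_k}]$ is 1 if $v_1=\dots=v_k$ and 0 otherwise.

The diagonal rule is Equation 3 of Kanatsoulis & Ribeiro (2024). No probability distribution satisfies it (Peltonen et al., 2026, Appendix C). It is nevertheless a well-defined linear functional on polynomials, and it yields the closed forms that Moment-GNN implements. Indeed, for deterministic $\boldsymbol y$ and $k\ge2$,

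$$\left(S^{i_1}\odot\cdots\odot S^{i_k}\right)\boldsymbol y=\mathbb E\left[S^{i_1}(\boldsymbol x\odot\boldsymbol y)\odot S^{i_2}\boldsymbol x\odot\cdots\odot S^{i_k}\boldsymbol x\right].$$

Their formulas for cycles of length 3 to 7 are thus networks of bounded degree and depth. Their component counter is $\mathbf 1^T\mathbb E[(h(L)\boldsymbol x)^2]$, which has degree 3 and depth $\deg h$. ReLU layers and the graph-dependent inputs of their Section 6 are outside our model.

## 3 STUDYING GNNS WITH DIAGRAMS

A **diagram** $F$ is a finite multigraph, possibly with loops, with a root $o$ and an exponent $a_x\in\{0,1,\dots\}$ at each vertex. We say *vertices* for diagrams and *nodes* for input graphs. The value of $F$ at a node $v$ is

$$F(\mathcal G,v)=\sum_{\substack{\varphi:V(F)\to V(\mathcal G)\\ \varphi(o)=v}}\ \prod_{xy\in E(F)}S[\varphi(x),\varphi(y)]\prod_{x\in V(F)}\deg(\varphi(x))^{a_x}.\tag{1}$$

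For $\theta=0$, this is the rooted homomorphism count of $F$ with $a_x$ pendant edges added at each $x$.

A non-root vertex with exponent zero is **bare**. Let $c(F)$ be the number of components and $\beta(F)=|E(F)|-|V(F)|+c(F)$ the cycle rank. The **length** and **complexity** of $F$ are

$$\lambda(F)=|E(F)|+\sum_x a_x,\qquad \kappa(F)=2\beta(F)+c(F)+\sum_xa_x+\#\{\text{bare leaves}\}.$$

Subdividing an edge increases the length and preserves the complexity. A diagram is **reduced** if it is simple and every bare vertex has degree at least two. Isomorphisms of diagrams preserve the root and the exponents.

**Proposition 3.1 (Normal form)** *Every $(m,K)$-network equals a finite sum $\sum_F c_F(N)\,F$ over pairwise non-isomorphic reduced diagrams of complexity at most $5m$ and length at most $mK$. Each $c_F$ is a polynomial of degree at most $5m$. Under the diagonal rule, the diagrams have treewidth at most 2.*

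Our main technical result is that the size needed to separate diagrams is only logarithmic in their length.

**Theorem 3.2 (Independence on small graphs)** *There is an absolute constant $C_0$ with the following property. Let $\kappa\ge1$, $M\ge2$ and $N\ge C_0\kappa\log M$. Pairwise non-isomorphic reduced diagrams of complexity at most $\kappa$ and length at most $M$ are linearly independent as functions of $(\mathcal G,v)$, where $\mathcal G$ ranges over connected graphs with exactly $N$ nodes and at most $2N$ edges. If the diagrams have treewidth at most $\tau$, with $\tau\ge2$, then $\mathcal G$ can also be restricted to treewidth at most $8(\tau+1)$.*

For example, $\operatorname{tr}A^3,\dots,\operatorname{tr}A^M$ are linearly independent on $N$-node graphs up to $M=2^{\Omega(N)}$. This holds even though Newton's identities express all of them as polynomials in the first $N$ traces.

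The proof folds each long path of a diagram back and forth across a *ladder* with $O(\log M)$ nodes. The ladder has $M+1$ different wirings, and a walk across it detects the wiring only through one number $t$. Interpolation in $t$ then isolates a prescribed number of crossings. This fails if a branching vertex of the diagram lands inside a ladder, so a second device forces all branching vertices to land elsewhere. Appendices B to D contain the proofs.

## 4 GENERALIZING FROM SMALL GRAPHS

We now answer Problem 1.1. The proofs are in Appendix E.

**Theorem 4.1 (Small graphs suffice)** *There is an absolute constant $C$ such that two $(m,K)$-networks that agree on all connected graphs with at most $Cm\log(mK)$ edges agree on all graphs. Under the diagonal rule, agreement on those of treewidth at most 24 suffices.*

Suppose that some $(m,K)$-network computes a target, such as a cycle count. Then *every* $(m,K)$-network with zero error on these small graphs computes the target everywhere, however it was trained.

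**Theorem 4.2 (Smaller graphs do not)** *Let $m\ge3$ and $K\ge m^2$. For each family below, some graph-level $(m,K)$-network vanishes on the family but not on all graphs:*

1. *connected graphs with at most $\dfrac{m\log K}{21\log(m\log K)}$ edges;*
2. *graphs of treewidth at most $\tau$ with at most $c_\tau m\log K$ nodes, where $c_\tau>0$ depends only on $\tau$.*

Adding such a network to a correct counter gives a network that fits the family exactly and is wrong elsewhere.

**Corollary 4.3** *Under the diagonal rule, for $m\ge3$ and $K\ge m^2$, the least $N$ such that graphs of treewidth at most 24 with at most $N$ nodes determine every $(m,K)$-network is $\Theta(m\log K)$.*

## 5 COUNTING CONNECTED COMPONENTS

We turn to Theorem 4.1 of Kanatsoulis & Ribeiro (2024). Here the network may be chosen separately for each $N$. The proofs are in Appendix F.

**Theorem 5.1 (Exponential depth)** *There is an absolute constant $C$ such that every $(m,K)$-network that outputs exactly the number of connected components of each $N$-node graph satisfies*

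$$mK\ \ge\ 2^{N/(Cm)}.$$

*Under the diagonal rule, this holds even if correctness is required only on graphs of treewidth at most 24.*

Width does not appear in the bound. Depth polynomial in $N$ is possible only if the degree is $\Omega(N/\log N)$.

**Corollary 5.2 (Optimality of interpolation)** *Fix $m\ge3$, and use the Laplacian and the diagonal rule. The least depth of a degree-$m$ network that exactly counts the components of all $N$-node graphs of treewidth at most 24 is $2^{\Theta(N)}$.*

**Remark 5.3** *Exactness is essential. The nonzero Laplacian eigenvalues lie in $[4/N^2,N]$ (see Fiedler, 1973). Hence $h(z)=(1-z/N)^K$ makes $\operatorname{tr}h(L)^2$ accurate to within $Ne^{-8K/N^3}$. Depth $O(N^3\log N)$ followed by rounding therefore counts components. At fixed degree, Theorem 5.1 shows that removing this single non-polynomial step costs exponential depth.*

## 6 CONCLUSION

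A polynomial GNN of fixed degree is determined by its exact values on graphs of size logarithmic in its depth. This turns the existence of a cycle counter into a guarantee for every network that fits all small graphs. It also shows that exact component counting needs exponential depth.

For the diagonal rule and treewidth at most 24, Corollaries 4.3 and 5.2 give matching bounds. On unrestricted graphs we leave two gaps. The training size is determined up to a factor $O(\log(m\log K))$ in the number of edges. The depth for component counting at fixed degree lies between $2^{\Omega(N)}$ and $2^{O(N^2)}$. We make no claim about noisy training labels.

## A RELATED WORK

The standard proof that homomorphism counts are independent uses test graphs as large as the patterns (Lovász, 2012). Díaz et al. (2025) show that degree-$M$ invariant polynomials of weighted graphs stabilize at $2M$ nodes. These results treat all polynomials of a given degree. We use the fact that long filters with few products create only a few long paths. Expanding polynomial GNNs in graph-indexed polynomials is standard; see Puny et al. (2023).

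Yehudai et al. (2021) show that general GNNs can fail on local patterns absent from training. Tahmasebi & Weber (2026) study statistical rates of size generalization under a transfer assumption. Dehmamy et al. (2019) relate depth to the order of the graph moment being learned. Peltonen et al. (2026) recover diagonals of spectral projectors when the filter is long enough to interpolate them.

Several ingredients of our proof are borrowed. The parity links follow Cai et al. (1992), and Lemma D.1 uses a reflection in the style of Godsil & McKay (1982). Signed matrices are simulated by 2-lifts, as in Bilu & Linial (2006). Lemma C.1 rests on unique factorization of integer quaternions, familiar from Lubotzky et al. (1988); we prove the case we need. Small gadgets that supply many interpolation points appear in Dell et al. (2014). What we add is a gadget whose dependence on its parameter stays affine for walks of every length, combined with a way to keep branching vertices out of it.

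## B FROM NETWORKS TO DIAGRAMS: PROOF OF PROPOSITION 3.1

### B.1 EXPANSION

By linearity it suffices to treat an expression without linear combinations. Associate a rooted forest $T$ with it as follows.

* An input is a single vertex, called a *source*.
* Message passing adds a new root adjacent to the old root.
* A product identifies the two roots.
* Pooling adds a new isolated root, also called a source.
* Expectation leaves $T$ unchanged.

There are at most $m$ sources, and each component contains one. Call the last root of a component its *top*. Each edge lies on a path of at most $K$ edges from a source to a top, so $T$ has at most $mK$ edges. Only sources and tops can have degree less than two.

The value of the expression is the sum (1) for $T$ with zero exponents, with an additional mixed moment for each expectation. That moment involves the occurrences of $X$ whose innermost enclosing expectation is the given one. In both input models, the moment depends on $\varphi$ only through which of these sources have equal images. By Möbius inversion over set partitions, it is a fixed linear combination of indicators that prescribed groups of sources have equal images.

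The expression is therefore a fixed linear combination of diagrams obtained from $T$ by fewer than $m$ identifications of sources. Each has cycle rank at most $m$, at most $m$ components and at most $2m$ leaves. Its complexity is at most $5m$, and its length is at most $mK$.

Under the diagonal rule, an expectation either gives zero or merges all its sources into one vertex. By induction, the diagram of every subexpression consists of a forest containing all sources not yet averaged, together with pieces of treewidth at most 2, each sharing a single vertex with the forest. Merging several vertices of a forest into one gives treewidth at most 2, since deleting the merged vertex leaves a forest. The attached pieces preserve this bound. After the expectation, the whole diagram becomes one piece attached at its root. This completes the induction.

### B.2 REDUCTION

Apply the following identities while possible.

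1. **Loop.** Since $S[v,v]=\theta\deg v$, delete a loop at $x$, increase $a_x$ by one, and multiply by $\theta$.
2. **Parallel edges.** Use $S\odot S=S+\theta^2D^2-\theta D$. The first term deletes one of the two edges. The other terms delete both, merge their endpoints (adding the exponents), and increase the exponent by two or one.
3. **Bare leaf.** Since $S\mathbf 1=(1+\theta)D\mathbf 1$, delete the leaf, increase its neighbor's exponent by one, and multiply by $1+\theta$.
4. **Bare isolated vertex.** Delete it and multiply by $N$.

Rules 1 and 2 decrease $2\beta$ by two and add at most two to the rest of $\kappa$. Rule 3 trades a bare leaf for one unit of exponent. Rule 4 decreases $\kappa$, so it is used at most $5m$ times in any term. No rule increases the length. Each rule takes a minor, so none increases the treewidth. Each decreases $|V|+|E|$, so the process ends with reduced diagrams. Collecting isomorphic terms proves the proposition. ∎

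## C THE TEST GRAPHS

Fix a reduced diagram $F_0$ of complexity at most $\kappa$ and length at most $M$. We construct a family of graphs on a common node set. The node set is partitioned into **regions** of at most eight nodes, with no edges inside a region. We write $J$ for an all-ones matrix.

Let $f,g\in\{\pm1\}^8$ each have sum zero, and let $s=\pm1$. A **link** with ports $f,g$ and sign $s$ joins two eight-node regions by the adjacency block

$$\tfrac12\left(J+s\,fg^T\right).\tag{2}$$

This is a 0/1 matrix whose row and column sums all equal 4.

### C.1 LADDERS

Consider the four quaternions

$$\mathbf i+\mathbf j+\mathbf k,\qquad \mathbf i-\mathbf j-\mathbf k,\qquad -\mathbf i+\mathbf j-\mathbf k,\qquad -\mathbf i-\mathbf j+\mathbf k .$$

A **word** is a sequence $r_1,\dots,r_n$ of them with consecutive letters distinct. Let $R_i$ be the $4\times4$ matrix of left multiplication by $r_i$. It has zero diagonal, entries $\pm1$ off the diagonal, and satisfies $R_iR_i^T=R_i^TR_i=3I$. Let $\zeta=(1,1,1,1)^T$.

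**Lemma C.1** *For each $n\ge1$ there is $\xi\in\{\pm1\}^4$ such that $t=\xi^TR_1\cdots R_n\zeta$ takes at least $3^{n/4}$ values over the words of length $n$.*

*Proof.* Distinct letters satisfy $r^2=-3$ and $rr'+r'r=2$. Modulo 3 we thus have $r^2\equiv0$ and $rr'r\equiv2r$. In particular, $r_2(r_1r_2\cdots r_n)\equiv2r_2\cdots r_n$. By induction, the product of every word is nonzero modulo 3.

It follows that $r_1$ is the only letter $r$ with $r\,r_1\cdots r_n\equiv0$. The product therefore determines the first letter, and by cancellation in the real quaternions it determines the word.

There are at least $3^n$ words, so there are at least $3^n$ distinct vectors $R_1\cdots R_n\zeta$. A vector is determined by its inner products with the four rows of a Hadamard matrix. One of these rows must give at least $3^{n/4}$ values. ∎

Set

$$n=\lceil4\log_3(M+1)\rceil,\qquad \ell=n+2=O(\log M).$$

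Fix $\xi$ and $M+1$ words with distinct values of $t$. We index these words by $t$.

A **cell** is a region identified with $\{\pm1\}^3$. Its coordinate functions are $\chi_1,\chi_2,\chi_3$. Products of these functions are its *characters*, which are pairwise orthogonal. All characters equal 1 at the node $\omega=(1,1,1)$.

A **ladder** between two cells $p,q$, its *terminals*, consists of regions $\Lambda_0,\dots,\Lambda_n$, its *layers*. Each layer is a copy of $\{1,2,3,4\}\times\{1,2\}$. With $\eta=(1,-1)^T$, the adjacency block from $\Lambda_{i-1}$ to $\Lambda_i$ is

$$B_i=\tfrac12\left((J_4-I_4)\otimes J_2+R_i\otimes\eta\eta^T\right).\tag{3}$$

This is a 0/1 matrix with row and column sums 3. We link $p$ to $\Lambda_0$ with ports $\chi_1,\ \xi\otimes\eta$, and $\Lambda_n$ to $q$ with ports $\zeta\otimes\eta,\ \chi_1$. Both links have sign $+1$. Crossing the ladder takes at least $\ell$ edges.

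### C.2 FOLDING THE DIAGRAM

A **branch vertex** of a diagram is a non-root vertex of degree at least three. Call a vertex of $F_0$ *key* if it is the root, has degree other than two, or has a positive exponent. In each component without such a vertex, declare one vertex key. The edges split into **threads**: paths between key vertices, possibly closed, with no key vertex inside.

Write $a=\sum_xa_x$, and let $n_i$ count the vertices of $F_0$ of degree $i$. Since $F_0$ is reduced, $n_1\le a+1$. Also $n_0\le c(F_0)$. Therefore

$$\sum_{\deg x\ge3}(\deg x-2)=2\beta(F_0)-2c(F_0)+n_1+2n_0\le2\beta(F_0)+a+1\le\kappa .$$

So at most $\kappa$ vertices have degree at least three, and their degrees sum to at most $3\kappa$. There are at most $a+c(F_0)\le\kappa$ other key vertices. Hence there are at most $2\kappa$ key vertices and at most $3\kappa$ threads.

For each thread $g$ with $k\ge\ell+2$ edges, let $j_g$ be the largest odd integer with $j_g\ell\le k-2$. Choose a subpath of $j_g\ell$ edges that avoids the ends of the thread, and call it **folded**. All other edges of $F_0$ are **plain**. Each thread has at most $2\ell+1$ plain edges.

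The test graph has the following parts.

**Cells and ladders.** Create a cell for each vertex of $F_0$ that is not interior to a folded subpath. Cells of branch vertices are *branch cells*. Replace the folded subpath of thread $g$ by a ladder between the cells of its endpoints, with its own parameter $t_g$.

**Links.** Replace each plain edge $e$ by a link with its own sign $s_e$. At a non-branch cell, every port is $\chi_1$. At a branch cell of degree $d$, assign the $d$ ports

$$\begin{aligned}&\chi_1,\ \chi_2,\ \chi_1\chi_2,\ \text{and }d-3\text{ further copies of }\chi_2&&\text{if $d$ is odd},\\ &\chi_1,\ \chi_2,\ \chi_3,\ \chi_1\chi_2\chi_3,\ \text{and }d-4\text{ further copies of }\chi_2&&\text{if $d$ is even}.\end{aligned}\tag{4}$$

In both cases the ports multiply to 1, and $\chi_1$ occurs exactly once.

**Degree switches.** For the cell of a vertex $x$, let $Z_x$ be the whole cell if it is a branch cell, and $\{\omega\}$ otherwise. Attach $a_x$ switches to the cell. Switch $i$ has a parameter $u_i\in\{0,1\}$ and two new regions $Z',Z''$ of size $|Z_x|$. If $u_i=0$, join $Z'$ completely to $Z''$. If $u_i=1$, instead join both completely to $Z_x$. Turning the switch on raises the degrees in $Z_x$ by $2|Z_x|$ and changes no other degree.

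**Apex and padding.** Add singleton regions until there are $N-1$ nodes. Then add an apex, also a singleton region, adjacent to all other nodes.

We evaluate diagrams at the node $v^*=\omega$ of the root's cell.

### C.3 PROPERTIES

Before the last step there are $O(\kappa\ell)$ nodes and edges. For a large enough absolute constant $C_0$, both numbers are less than $N$. Every test graph is then connected, with $N$ nodes and at most $2N$ edges.

Without the apex and padding, the regions are arranged as $F_0$ with its folded subpaths shortened, together with pendant triangles for the switches. If $F_0$ has treewidth at most $\tau$, with $\tau\ge2$, so does this arrangement. Replace each region by its nodes in a tree decomposition, and add the apex to every bag. This shows that the test graphs have treewidth at most $8(\tau+1)$.

We will use three further facts, all immediate from the construction.

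* **(P1)** $D$ depends only on the parameters $u_i$. It is scalar on each branch cell. On each layer it is a scalar independent of all parameters.
* **(P2)** Blocks of $S$ and $D$ that involve no layer have total degree at most one in $(s,u)$ and do not depend on the words.
* **(P3)** The sign $s_e$ occurs only in the link of $e$.

## D INDEPENDENCE ON SMALL GRAPHS: PROOF OF THEOREM 3.2

Consider a nontrivial combination $\sum_Fc_FF$ of the given diagrams. Among those with $c_F\ne0$, choose $F_0$ to maximize lexicographically

$$\big(\#\text{branch vertices},\ \ \lambda(F),\ \ |E(F)|,\ \ |V(F)|,\ \ c(F)\big).\tag{5}$$

Build the test graphs of $F_0$. Define a linear functional $\Delta$ on functions of $(s,u,t)$ by composing the following commuting operations.

* For each $s_e$, take half the difference between the values at $+1$ and $-1$.
* For each $u_i$, take the difference between the values at $1$ and $0$.
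* For each $t_g$, interpolate the $M+1$ values by a polynomial of degree at most $M$, and take the coefficient of $t_g^{j_g}$.

Thus $\Delta F$ is a fixed linear combination of the values $F(\mathcal G,v^*)$ on the test graphs. We show that $\Delta F_0>0$, and that $\Delta F=0$ for every other $F$ with $c_F\neq0$. The combination is then nonzero on some test graph, which proves the theorem.

A **placement** $\rho$ assigns a region to each vertex of $F$, sending the root to the root's cell. Let $F_\rho$ be the part of the sum (1) at $v^*$ in which $\varphi(x)\in\rho(x)$ for all $x$. Then $F=\sum_\rho F_\rho$.

### D.1 EVERY BRANCH CELL NEEDS A BRANCH VERTEX

**Lemma D.1** *If $\rho$ places no branch vertex in some branch cell $b$, then $\Delta F_\rho=0$.*

*Proof.* Let $e$ be the unique plain edge with port $\chi_1$ at $b$. The orthogonal matrix $Q=I-\chi_1\chi_1^T/4$ negates $\chi_1$ and fixes all other characters, including $\mathbf 1$. Changing the sign of $s_e$ therefore replaces each block $S[b,Y]$, for a region $Y\ne b$, by $QS[b,Y]$. Apart from these blocks and their transposes, nothing changes.

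The root is not placed in $b$, so all vertices placed there have degree at most two. They induce paths and cycles in $F$. Sum over their images, recalling that $S[b,b]$ and $D[b,b]$ are scalar. Each path or cycle contributes a scalar independent of $s_e$, multiplied by one of

$$S[b,Y]^TS[b,Y'],\qquad S[b,Y]^T\mathbf 1,\qquad 1 .$$

These are unchanged, because $Q^TQ=I$ and $Q^T\mathbf 1=\mathbf 1$. So $F_\rho$ does not depend on $s_e$. ∎

Now let $c_F\ne0$ and $\Delta F_\rho\ne0$. By (5), $F$ has no more branch vertices than there are branch cells. Lemma D.1 gives:

**(T1)** *The branch vertices of $F$ are placed bijectively in the branch cells.*

In particular, all vertices placed in layers or terminals have degree at most two.

### D.2 A LADDER ACTS THROUGH ONE NUMBER

Assume (T1). We may also assume that no edge of $F$ is placed on a block of $S$ that is zero for all parameters, since then $F_\rho=0$.

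The vertices placed in the layers of one ladder induce paths and cycles. Call each such component, together with its incident edges, a **visit**. A visit is a **crossing** if it has one edge to each terminal. Its *contribution* is the product of its factors in (1), summed over the images of its vertices in the layers.

**Lemma D.2** *The contribution of a visit that is not a crossing is independent of all parameters. A crossing has at least $\ell$ edges and contributes $W_0+tW_1$, where $W_0,W_1$ are independent of all parameters. If it has exactly $\ell$ edges and its vertices in the layers have exponent zero, then $W_1=\tfrac12\chi_1\chi_1^T$.*

*Proof.* Split the space of each layer orthogonally into the *even* part $\mathbb R^4\otimes\mathbf 1$ and the *odd* part $\mathbb R^4\otimes\eta$. By (3), $B_i$ acts as $J_4-I_4$ on the even part and as $R_i$ on the odd part. By (P1), degree factors and steps within a layer are fixed scalars.

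Let $W$ be the product of the blocks along the portion of a visit that lies in the layers. Its even part is independent of the word. In its odd part, backtracking cancels through $R_iR_i^T=R_i^TR_i=3I$. The odd part is thus a fixed multiple of $I$ if the visit starts and ends in the same layer. It is a fixed multiple of $R_1\cdots R_n$ if the visit runs from $\Lambda_0$ to $\Lambda_n$.

A cycle contributes $\operatorname{tr}W$, which is independent of the word. An end of a path either stops in a layer, leads to the apex, or leads to a terminal. In the first two cases $W$ is multiplied by the all-ones vector, so its odd part drops out. If both ends lead to the same terminal, the odd part is a fixed multiple of $I$.

For a crossing, the odd part contributes a fixed multiple of

$$\tfrac14\,\chi_1(\xi\otimes\eta)^T(R_1\cdots R_n\zeta\otimes\eta)\chi_1^T=\tfrac t2\,\chi_1\chi_1^T .$$

The multiple is 1 for a crossing with $\ell$ edges and no degree factors. ∎

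### D.3 THERE IS NO LENGTH TO SPARE

By Lemma D.2 and (P2), $F_\rho$ is a sum of products of factors, each of total degree at most one in $(s,u,t)$. A factor that depends on a parameter is one of the following: a crossing, an edge outside all visits, or one of the $\sum_xa_x$ degree factors. The degree in each $t_g$ is at most $M$, so interpolation extracts the true coefficient.

A monomial survives $\Delta$ only if it contains every $s_e$, every $u_i$, and each $t_g$ to the power exactly $j_g$. By (P3) and Lemma D.2, supplying the variables $s$ and $t$ takes at least

$$\#\{\text{plain edges}\}+\sum_gj_g\ell=|E(F_0)|$$

distinct edges of $F$. Supplying the variables $u$ takes at least $\lambda(F_0)-|E(F_0)|$ further edges or degree factors.

Hence $\Delta F_\rho\ne0$ implies $\lambda(F)\ge\lambda(F_0)$ and $|E(F)|\ge|E(F_0)|$. By (T1) and (5), both are equalities. All edges are then spent on $s$ and $t$, and each degree factor supplies a different $u_i$. This gives:

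**(T2)** *The link of each plain edge carries exactly one edge of $F$. Ladder $g$ carries exactly $j_g$ crossings, each with $\ell$ edges. $F$ has no other edges.*

**(T3)** *The exponents placed in the cell of a vertex $x$ of $F_0$ sum to $a_x$. All other exponents are zero.*

Call a placement satisfying (T1)–(T3) **tight**.

### D.4 A TIGHT PLACEMENT IDENTIFIES THE DIAGRAM

Suppose $c_F\ne0$ and $F$ has a tight placement. Then $F$ and $F_0$ agree in the first three entries of (5).

Since $F_0$ is reduced, every cell belongs to the root, has a plain edge, or has a positive exponent. So every cell receives a vertex of $F$.

A terminal of ladder $g$ receives $j_g+1$ edge ends: one from each crossing and one from its plain link. Its vertices have degree at most two, so there are at least $(j_g+1)/2$ of them. The ladder and its two terminals therefore receive at least

$$j_g(\ell-1)+(j_g+1)=j_g\ell+1$$

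vertices. This is the number of vertices of the folded subpath, so $|V(F)|\ge|V(F_0)|$. By (5), equality holds.

Consequently, every non-terminal cell receives exactly one vertex, which has the correct exponent by (T3). Every vertex placed in a terminal has degree two, and $F$ has no vertices besides those just counted.

The crossings of ladder $g$, with their endpoints, now form a graph in which all degrees are two, except at the two vertices that meet the plain links. This graph consists of a path between those two vertices and possibly some cycles. Each such cycle is a whole component of $F$.

Thus $F$ arises from $F_0$ by replacing each folded subpath with a path and some separate cycles. Any such cycle would give $c(F)>c(F_0)$, contrary to (5). So each path has all $j_g\ell$ edges, and $F\cong F_0$.

We conclude that $\Delta F=0$ for every $F\not\cong F_0$ with $c_F\neq0$.

### D.5 THE CHOSEN DIAGRAM SURVIVES

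Let $\rho$ be a tight placement of $F_0$. The functional $\Delta$ replaces each plain link (2) by $\frac12fg^T$ and each crossing by $\frac12\chi_1\chi_1^T$. It replaces the $a_x$ degree factors in the cell of $x$ by indicators of $Z_x$, times the positive constant $a_x!\,(2|Z_x|)^{a_x}$.

The sum over images now factors:

$$\Delta(F_0)_\rho=\gamma\prod_{y\text{ placed in a cell}}\ \sum_{z}\ \prod_{f\text{ a port used at }y}f(z),\qquad\gamma>0 .$$

Here ports are counted with multiplicity, and $z$ ranges over either the whole cell or just $\{\omega\}$. The second case occurs when $y$ is the root, or when $y$ has a positive exponent and lies in a non-branch cell. A product of ports is a character, so each inner sum is 0, 1 or 8. Every tight placement therefore contributes a nonnegative amount.

Consider the placement that sends each retained vertex to its own cell and runs each folded subpath back and forth across its ladder $j_g$ times. It exists because $j_g$ is odd, and it is tight. The ports multiply to 1 at branch vertices by (4), and at vertices of degree two because $\chi_1^2=1$. Since $F_0$ is reduced, every remaining vertex is the root or has a positive exponent, and so is evaluated at $\omega$. All inner sums are positive. Hence $\Delta F_0>0$. ∎

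## E GENERALIZATION: PROOFS FOR SECTION 4

### E.1 PROOF OF THEOREM 4.1

The difference of the two networks is an $(m,K)$-network. Write it as $\sum_Fc_F(N)F$ by Proposition 3.1, and put $N_0=\lceil5C_0m\log(mK)\rceil$.

Choose $C$ so that $2(N_0+5m)\le Cm\log(mK)$. Apply Theorem 3.2 with $\kappa=5m$ and $M=mK$. It gives $c_F(N)=0$ for all $F$ and all $N=N_0,\dots,N_0+5m$. Each $c_F$ has degree at most $5m$, so it vanishes identically.

Under the diagonal rule we may take $\tau=2$, and only graphs of treewidth at most 24 are used. ∎

### E.2 PROOF OF THEOREM 4.2

In either input model there is a degree-one signal $\boldsymbol x$ with $\mathbb E[\boldsymbol x\boldsymbol x^T]=I$. For i.i.d. input, center and scale a nonconstant column. Then

$$\operatorname{tr}S^k=\mathbf 1^T\mathbb E[\boldsymbol x\odot S^k\boldsymbol x]$$

is a graph-level $(3,k)$-network. With $\nu=\lfloor m/3\rfloor\ge m/5$, the products

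$$\operatorname{tr}S^{k_1}\cdots\operatorname{tr}S^{k_\nu},\qquad3\le k_1\le\dots\le k_\nu\le K,$$

are $(m,K)$-networks. Their diagrams are disjoint unions of cycles with an isolated root. These are reduced and pairwise non-isomorphic, so the products are linearly independent by Theorem 3.2. Since $\nu\le\sqrt K/3$, their number is

$$\binom{K-3+\nu}{\nu}\ge\left(\frac{K-2}{\nu}\right)^{\nu}\ge K^{\nu/2}\ge K^{m/10}.$$

Each isomorphism class of graphs imposes one linear condition on their span. So for any family with fewer than $K^{m/10}$ classes, some nonzero network vanishes on the family.

For part 1, put $U=m\log K$ and $e=\lfloor U/(21\log U)\rfloor$. Listing edges shows that there are at most $(e+1)^{2e}$ connected graphs with at most $e$ edges. Since $e+1\le U$, this is at most $2^{2U/21}<K^{m/10}$.

For part 2, there are at most $C_\tau^N$ isomorphism classes of graphs with at most $N$ nodes and treewidth at most $\tau$, for a constant $C_\tau\ge2$. Indeed, a nice tree decomposition, with the nodes in each bag named from $\{1,\dots,\tau+1\}$, encodes such a graph as a binary tree of size $O_\tau(N)$ over a finite alphabet. Take $c_\tau=1/(11\log C_\tau)$. ∎

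Corollary 4.3 follows from the two theorems. A connected graph with $e$ edges has at most $e+1$ nodes, and $\log(mK)\le\frac32\log K$ when $K\ge m^2$.

## F COUNTING CONNECTED COMPONENTS: PROOFS FOR SECTION 5

### F.1 PROOF OF THEOREM 5.1

Take $C\ge\max(5C_0,1)$, and suppose that a correct network $\Phi$ has $mK<2^{N/(Cm)}$. Then $N>5C_0m\log(mK)$ and $N\ge2$.

The $(m,K)$-network $\Phi-\mathbf 1$ vanishes on all connected $N$-node graphs. Write it as $\sum_Fc_F(N)F$. By Theorem 3.2, every $c_F(N)$ is zero at this value of $N$. So $\Phi$ outputs 1 on every $N$-node graph, including the edgeless graph, which has $N$ components. This is a contradiction.

Under the diagonal rule, every graph used in this argument has treewidth at most 24. ∎

### F.2 PROOF OF COROLLARY 5.2

The lower bound is Theorem 5.1. For the upper bound we use the construction of Kanatsoulis & Ribeiro (2024). Let

$$h(z)=\prod_\mu(1-z/\mu),$$

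where $\mu$ ranges over the distinct nonzero Laplacian eigenvalues of the graphs in the family. On each of these graphs, $h(L)$ is the orthogonal projector onto $\ker L$. Hence the degree-3 network $\mathbf 1^T\mathbb E[(h(L)\boldsymbol x)^2]=\operatorname{tr}h(L)^2$ counts the components.

By the count in Appendix E.2, its depth is at most $N\,C_{24}^N=2^{O(N)}$. The same construction on all $N$-node graphs has depth $2^{O(N^2)}$. ∎
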